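# Convolutional Analysis Operator Learning on Circular Edges: An Inverse Theorem and Parabolic Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional analysis operator learning (CAOL) trains a tight frame of filters to sparsify images. Its existing theory does not describe the shape of good filters. Curvelet theory shows that *parabolically scaled* filters, whose width is proportional to their squared length, suffice for sparsifying curved edges. This paper proves a converse. We consider dead leaves images made of discs of radius at least $\rho$ pixels, kernels of side $r$, and a threshold $\tau$, in the regime $\rho^{1/4}\ll\tau\ll r\ll\rho$. When $r$ is slightly larger than $\ell_*=(\tau^2\rho)^{1/3}$, the optimal cost per unit edge length, in excess of the cost of the local mean, has order $w_*=(\tau^4/\rho)^{1/3}$. Every filter bank within a constant factor of this optimum has the following structure, however redundant it is. After blurring at a scale of order $w_*$, almost all of its energy belongs to filters that are close to sums of boundedly many Gabor functions, with width of order $w_*$ and length of order $\ell_*$. A corresponding statement holds for every Parseval frame that attains the curvelet approximation rate on circular edges. The main tool is an inverse theorem for a circular maximal function. The results are asymptotic, and they do not assert that a training algorithm reaches a near-optimal cost.

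## I. Introduction

Filters trained to sparsify images often become localized, oriented edge detectors [1], [2]. Chun and Fessler [3] introduced *convolutional analysis operator learning* (CAOL), which learns such filters under an orthogonality constraint related to data-driven tight frames [4]. In their experiments, larger thresholds gave more elongated filters, and more and wider kernels preserved edges better in tomographic reconstruction.

The available theory addresses other questions. For CAOL, it covers convergence to critical points [3] and the effect of training data on the filter update [5]. Recovery theorems for dictionary learning, e.g., [6], [7], assume that a hidden dictionary generated the data. Images formed by occluding objects come with no such dictionary.

Harmonic analysis supplies a candidate for the learned filters. Curvelets [8] and shearlets [9] approximate images with $C^2$ edges by $M$ terms with squared error $O(M^{-2}\log^3M)$, and the exponent is optimal [10]. The theory of parabolic molecules [11] extends this behavior to a large class of systems with the same scaling. Donoho and Flesia [12] proposed that these systems explain the outcome of sparse learning. These theorems show that parabolic scaling is *sufficient*. An explanation of learning also needs it to be *necessary*, because a learner may return any of the banks that have low cost. We are not aware of an earlier theorem that derives parabolic Gabor structure from near-optimality alone.

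This paper proves *1)* an inverse theorem, which states that every CAOL bank of sufficiently low cost on dead leaves images consists, after blurring and up to a small error, of short sums of parabolically scaled Gabor functions; *2)* bounds on the optimal cost, which show that the theorem applies to global minimizers when kernels are wide enough; and *3)* a converse to the curvelet approximation theorem for Parseval frames. The CAOL results require the separation of scales in Assumption 1 below.

Section II defines the model and Section III states the main results. Section IV develops the inverse theorem for responses to discs, and Section V connects it to CAOL. Section VI discusses consequences and limitations. The Appendix lists notation. Complete proofs are in the supplementary material, whose numbers carry the prefix "S".

## II. Backgrounds: CAOL on Dead Leaves Images

### A. Image Model

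We use the dead leaves model with the scale-invariant radius law, a standard model of natural images [13], [14]. Let $2\rho\le\bar\rho<\infty$, and let $\mu$ be the probability measure on $[\rho,\bar\rho]$ with density proportional to $t^{-3}$. A *leaf* is a disc $B(x,t)$ with a depth $s>0$ and a gray level $a\in[0,1]$. The leaves form a Poisson process of intensity $dx\,\mu(dt)\,ds\,da$. The value $f(y)$ is the gray level of the least deep leaf that contains $y$. A digital image consists of the averages of $f$ over unit pixels.

Write $\mu_1,\mu_2$ for the first two moments of $\mu$. The ratio $\lambda=\mu_1/\mu_2\le1/\rho$ measures the density of edges. No constant below depends on $\bar\rho$.

### B. CAOL with Orthogonality Constraint

Let $D=[d_1,\dots,d_K]$ contain $K\ge R$ real kernels of size $R=r\times r$. We identify each kernel with a function on $Q=[-r/2,r/2]^2$ that is constant on pixels, and denote the space of such functions by $V$. Eliminating the sparse codes from the model [3, (P1)] gives the expected cost per pixel:

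$$
\min_D\ F(D):=\mathbb E\sum_{k=1}^K\min\{\tfrac12\langle d_k,f\rangle^2,\alpha\}\quad\text{subj. to } DD^T=\tfrac1R I. \tag{P1}
$$

Put $u_k=\sqrt R\,d_k$ and $\tau^2=2R\alpha$. The constraint says that $\{u_k\}$ is a Parseval frame of $V$. With $u_0=1_Q/r$, define

$$
\mathcal C(f)=\sum_{k\ge1}\min\{\langle u_k,f\rangle^2,\tau^2\},\qquad \mathcal C_0(f)=\min\{\langle u_0,f\rangle^2,\tau^2\}.
$$

Then $F=\mathbb E\,\mathcal C/(2R)$. Parseval's identity gives $\mathcal C\ge\mathcal C_0$, so every bank pays for the local mean. We remove this common term and define the *excess cost*

$$
\mathcal E(D)=\frac{\mathbb E[\mathcal C(f)-\mathcal C_0(f)]}{2R\lambda}. \tag{1}
$$

It has the same minimizers as $F$. Two lengths govern the problem:

$$
w_*=(\tau^4/\rho)^{1/3},\qquad \ell_*=(\tau^2\rho)^{1/3}. \tag{2}
$$

They satisfy $w_*\ell_*=\tau^2$ and $\ell_*^2=\rho w_*$.

*Assumption 1)* For a sufficiently large absolute constant $C_0$, we have $w_*\ge C_0$ and $C_0\tau\le r\le\rho/100$.

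This assumption implies $w_*\le\tau\le\ell_*$.

## III. Main Results: Shapes of Near-Optimal Filters

Given a center $y_0$, a unit vector $e$, and lengths $w,\ell$, introduce the coordinates

$$
\zeta=\big((y-y_0)\cdot e/w,\ (y-y_0)\cdot e^\perp/\ell\big). \tag{3}
$$

A *Gabor function of size $w\times\ell$ and frequency $\nu\in\mathbb R^2$* is

$$
\gamma(y)=(\pi w\ell)^{-1/2}e^{-|\zeta|^2/2}\cos(\nu\cdot\zeta+\vartheta),
$$

with arbitrary center, orientation, and phase $\vartheta$. It satisfies $\|\gamma\|\le1$.

Fix a smooth radial function $\phi\ge0$ that is supported in the unit disc and has integral one. Our blur kernel is $\Phi=\phi*\phi*\phi$, and $\Phi_w=w^{-2}\Phi(\cdot/w)$.

**Definition 3.1 (Parabolic filter banks).** Let $v_k=\Phi_w*u_k$. The family $\{u_k\}$ is *$(\epsilon,N)$-parabolic at width $w$* if there is an index set $\mathcal K$ with two properties.

1. $\sum_{k\notin\mathcal K}\|v_k\|^2\le\epsilon\sum_k\|v_k\|^2$.
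2. For each $k\in\mathcal K$, we have $\|v_k\|\ge1/N$ and
$$
\Big\|v_k-\sum_{i=1}^Nc_{k,i}\gamma_{k,i}\Big\|^2\le\epsilon\|v_k\|^2,
$$
where $\sum_i|c_{k,i}|\le N$, and the $\gamma_{k,i}$ are Gabor functions of size $w\times\sqrt{\rho w}$ with $|\nu|\le N$.

**Theorem 3.2 (Inverse theorem for CAOL).** *There is an absolute constant $C$ such that the following holds under Assumption 1. Let $A\ge1$ and $0<\epsilon<1$. Let $D$ be feasible for (P1), with any $K\ge R$, and suppose that $\mathcal E(D)\le Aw_*$. If*

$$
CA/\epsilon^2\le\beta\le\epsilon^2r/(Cw_*), \tag{4}
$$

*then $\{u_k\}$ is $(\epsilon,N)$-parabolic at width $\beta w_*$ for some $N\le\beta^{187}$.*

We have not optimized the exponent. For fixed $\beta$, the bound on $N$ is independent of $r,K,\tau,\rho$. In contrast, the aspect ratio of the Gabor functions is $(\rho/\tau)^{2/3}\beta^{-1/2}$, which is unbounded. The next theorem shows when banks of such low cost exist.

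**Theorem 3.3 (Optimal cost).** *Under Assumption 1, for every $K\ge R$ and $0<p\le1/4$,*

$$
w_*+\frac{\tau^2}{r}\ \lesssim\ \min_D\mathcal E(D)\ \lesssim_p\ w_*+\frac{\tau^2}{r}\Big(\frac r\tau\Big)^p. \tag{5}
$$

*In particular, $\min_D\mathcal E(D)\asymp_pw_*$ when $r\ge\ell_*(r/\tau)^p$.*

**Corollary 3.4 (Learned filters).** *For $0<\epsilon<1$ and $0<p\le1/4$, there are numbers $\beta,N,C'$, depending only on $\epsilon$ and $p$, with the following property. Suppose that Assumption 1 holds, $r\ge C'\tau$, and $r\ge\ell_*(r/\tau)^p$. Then every global minimizer of (P1) is $(\epsilon,N)$-parabolic at width $\beta w_*$.*

*With probability at least $1-\delta$, the same holds for every global minimizer of the empirical cost over the full $r\times r$ windows of $n_{\rm tr}$ independent training images of a common size, provided that*

$$
n_{\rm tr}\ge(\lambda w_*)^{-2}\Big(RK\log\frac{3r}{\lambda w_*}+\log\frac2\delta\Big).
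$$

The inverse theorem also has a form without pixels or randomness.

**Theorem 3.5 (Converse to curvelet approximation).** *Let $r=1$ and $\rho=100$, and let $\{u_k\}$ be a real Parseval frame of $L^2(Q)$. Let $A\ge1$ and let $M\ge1$ be an integer. Suppose that, for every disc $B$ of radius in $[\rho,2\rho]$, the squared coefficients of $1_{B\cap Q}$ other than the $M$ largest sum to at most $AM^{-2}$. If $0<\epsilon<1$ and $CA/\epsilon^2\le\beta\le\epsilon^2M^2/C$, with $C$ absolute, then $\{u_k\}$ is $(\epsilon,N)$-parabolic at width $\beta M^{-2}$ for some $N\le\beta^{187}$.*

Thus the rate $O(M^{-2})$ forces boundedly many Gabor functions per blurred filter at every fine scale. The rate $O(M^{-2}\log^3M)$ of [8] forces polylogarithmically many.

Finally, we quantify the cost of separable kernels, which are often preferred for speed [15].

**Proposition 3.6 (Low-rank kernels).** *Under Assumption 1, let $D$ be feasible, and suppose that every $d_k$ has rank at most $q$ as an $r\times r$ matrix. Then $\mathcal E(D)\gtrsim\tau/\sqrt q$.*

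*Proofs.* Section S.X derives these five results from Sections IV and V.

## IV. An Inverse Theorem for Responses to Discs

### A. Setup

Throughout this section, $0<w\le r\le\rho/100$, $\ell=\sqrt{\rho w}$, $R=r^2$, and $\tau>0$. We consider any countable family of real functions supported in $Q$ such that

$$
\|u_k\|\le1,\qquad \sum_k|\hat u_k(\xi)|^2\le R\ \ \forall\xi,\qquad \sum_k|\hat u_k(\xi)|^2\ge \frac R2\ \text{ if }|\xi|\le\frac1w. \tag{6}
$$

For a Parseval frame of $L^2(Q)$, the sum equals $R$. For a Parseval frame of $V$, it equals $R\operatorname{sinc}^2(\xi_1/2)\operatorname{sinc}^2(\xi_2/2)$. Hence (6) always holds in the first case, and it holds for $w\ge1$ in the second.

Let $\mathbb E_t$ denote the uniform average over $t\in[\rho,2\rho]$. Put $B_t=B(0,t)$, $g_{k,t}=u_k*1_{B_t}$, and $\mathcal R_t=\{x:||x|-t|\le5r\}$. The *disc cost* is

$$
H=\frac1{R\rho}\,\mathbb E_t\int_{\mathcal R_t}\sum_k\min\{g_{k,t}(x)^2,\tau^2\}\,dx. \tag{7}
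$$

### B. Low Cost Concentrates the Responses

**Lemma 4.1 (Concentration).** *Let $H\le h\le w$ with $h>0$. Let $\psi$ be bounded, supported in the unit disc, and of integral zero; it may be vector valued. There are sets $\Omega_{k,t}\subset\mathbb R^2$ such that*

$$
\sum_k\mathbb E_t|\Omega_{k,t}|\lesssim\frac{R\rho w^2}{h\tau^2},\qquad \sum_k\mathbb E_t\int_{\Omega_{k,t}^c}|\psi_w*g_{k,t}|^2\lesssim_\psi R\rho h. \tag{8}
$$

*Proof.* See Section S.I.

The total energy at this scale has order $R\rho w$. When $h\ll w$, most of it must therefore lie on small sets, where the responses are large.

### C. Large Responses Require Parabolic Shapes

A *$w\times L$ needle of order $m$* is a function $b_0(\zeta)$, where $\zeta$ is as in (3) with $L$ in place of $\ell$. The function $b_0$ is supported in $|\zeta|\le C$ and has $C^m$ norm at most $C$. The constant $C$ may depend on $m$ and on the fixed kernels and cutoffs in use.

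**Lemma 4.2 (Arcs are needles).** *Let $\psi\in C^m$ have integral zero and support in $B(0,a)$, where $a\ge1$. Let $B$ be a disc of radius $t$, and suppose that $4aw\le L\le\min\{\sqrt{tw},t/10\}$. Let $\chi$ be supported in a disc of radius $L/4$, with $|\nabla^i\chi|\lesssim L^{-i}$ for $i\le m$. Then $\chi\cdot(\psi_w*1_B)$ is a $w\times L$ needle of order $m$.*

*Proof.* See Section S.II.

Let $\mathcal G$ be the set of functions $\gamma/(1+|\nu|)$, where $\gamma$ is a Gabor function of size $w\times\ell$ and frequency $\nu$. Define $\|z\|_{\mathcal G}=\sup_{g\in\mathcal G}\langle z,g\rangle$. The following estimate is the central step.

**Proposition 4.3 (Inverse circular maximal estimate).** *Let $\psi$ be smooth, supported in the unit disc, and of integral zero. If $\|z\|\le1$ and $\|z\|_{\mathcal G}\le\eta$, where $0<\eta\le1$, then*

$$
\Big(\mathbb E_t\sup_x|\psi_w*z*1_{B_t}(x)|^2\Big)^{1/2}\lesssim_\psi\sqrt{w\ell}\ \eta^{1/41}. \tag{9}
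$$

*Proof.* See Section S.III.

Without the factor $\eta^{1/41}$, this is the classical $L^2$ bound for the maximal function studied by Kolasa and Wolff [16], [17]. Our proof uses their estimate for intersections of annuli. The gain is analogous to refined Strichartz inequalities [18].

The geometric idea is as follows. A filter can respond strongly to circles of many radii only if many pairs of those circles are nearly tangent. Positivity of their Gram operator then produces many pairwise tangent triples, and three internally tangent circles share one contact point. Bounding a Gram operator through the trace of its cube is a device also used in [19].

### D. Structure of the Filters

Put $v_k=\Phi_w*u_k$ and $n_w=R/w^2$. Since $\hat\phi\ge1/2$ on the unit disc, (6) gives

$$
\|v_k\|\le1,\qquad\sum_k\|v_k\|^2\asymp n_w. \tag{10}
$$

**Proposition 4.4 (Residual bound).** *Let $H\le h\le w$ with $h>0$, and let $0<\eta\le1$. If $\|z_k\|^2\le\langle v_k,z_k\rangle$ and $\|z_k\|_{\mathcal G}\le\eta$ for all $k$, then*

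$$
\frac1{n_w}\sum_k\|z_k\|^2\lesssim\frac hw+\frac w\rho+\eta^{1/41}\Big(\frac{w^2\ell}{h\tau^2}\Big)^{1/2}. \tag{11}
$$

*Proof.* See Section S.IV.

**Theorem 4.5 (Inverse theorem for discs).** *Let $A\ge1$ and $0<\epsilon<1$. Let $w=\beta w_*$, where $\beta$ satisfies (4) with a sufficiently large absolute constant. If (6) holds and $H\le Aw_*$, then $\{u_k\}$ is $(\epsilon,N)$-parabolic at width $w$ for some $N\le\beta^{187}$.*

*Proof.* See Section S.V.

## V. From Discs to CAOL

### A. Reduction to a Single Edge

**Lemma 5.1 (Local law).** *Let $Z=B(y_0,L)$ with $L\le\rho/10$. Let $J$ count the leaves that meet $Z$ and lie above the first leaf that contains $Z$. Then*

$$
\mathbb EJ\lesssim\lambda L,\qquad\mathbb E[J1_{J\ge2}]\lesssim(\lambda L)^2.
$$

*On the event $J=1$, we have $f=a'+(a-a')1_{B(x,t)}$ on $Z$. The gray levels $a,a'$ are uniform, and independent of each other and of $(x,t)$. The law of $(x,t)$ restricted to this event has density $\gtrsim\lambda/\rho^2$ on $\{\rho\le t\le2\rho,\ ||x-y_0|-t|<L\}$.*

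*Proof.* See Section S.VI.

**Proposition 5.2 (Disc cost).** *Under Assumption 1, every feasible $D$ satisfies $H+\tau^2/r\lesssim\mathcal E(D)$.*

*Proof.* See Section S.VII.

### B. Design of a Near-Optimal Orthogonal Bank

Our construction follows the scheme of first-generation curvelets [20]: split into frequency bands, localize, and apply ridge transforms. It uses the spline framelets of [21] and the frequency wrapping of [22]. A final Procrustes step, of the kind used in the filter update of [3], removes the redundancy.

**Lemma 5.3 (Ridge transform).** *For each disc of radius $L/4$, there is a linear isometry $b\mapsto c$ from the real $L^2$ functions supported in that disc into real $\ell^2$, with the following properties. The coordinates are grouped into levels $j\ge0$, and level $j$ has $O(4^j)$ coordinates. Moreover:*

1. *For $j\ge1$ and $b\in C^2$, the energy at level $j$ is $O((2^{-j}L)^4\|\nabla^2b\|^2)$.*
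2. *If $0<p\le1$, $w\le L$, and $b$ is a $w\times L$ needle of order $2\lceil3/p\rceil$, then $\sum|c|^p\lesssim_p(wL)^{p/2}$.*

*Proof.* See Section S.VIII.

**Proposition 5.4 (Orthogonal bank).** *Under Assumption 1, for each $0<p\le1/4$ there is an orthonormal basis of $V$ that contains $u_0$ and satisfies the upper bound in (5).*

*Proof.* See Section S.IX.

## VI. Discussion

### A. Effects of Model Parameters

At fixed $R$ and $\rho$, the length in Corollary 3.4 grows as $\alpha^{1/3}$ and the width as $\alpha^{2/3}$. Larger thresholds therefore give longer structures, although their aspect ratio decreases.

At fixed $\tau$, Theorem 3.3 shows that the optimal excess cost falls roughly as $1/r$ until $r$ is near $\ell_*$. Once $r\ge\ell_*(r/\tau)^p$, neither wider kernels nor more filters improve it by more than a constant factor within Assumption 1. In that regime, Proposition 3.6 shows that separable banks lose a factor $\gtrsim_p(\rho/\tau)^{1/3}$. It also shows that a near-optimal bank must contain kernels of rank at least of order $\ell_*/w_*$.

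### B. Interpreting Definition 3.1

The definition determines the length up to a factor that depends only on $N$. Gabor functions of sizes $w\times\ell$ and $w\times\ell'$ have inner product at most $2\min\{\ell/\ell',\ell'/\ell\}^{1/2}$, by their $L^1$ and $L^\infty$ bounds. If one $v_k$ satisfies property 2 for both lengths with $\epsilon\le1/16$, then its two approximants have inner product at least $7/(16N^2)$. Hence $\ell$ and $\ell'$ differ by a factor of at most $21N^8$.

The definition allows several Gabor functions per filter because near-optimality survives mixing. Replacing two filters by $(u_k\pm u_{k'})/\sqrt2$ preserves feasibility and at most doubles their joint cost.

### C. Limitations

The constants are large, so the theorems make no quantitative prediction for the $5\times5$ and $7\times7$ kernels used in [3]. They do not describe filter components much finer than the blur scale. They concern the training cost, and do not bound reconstruction error.

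## VII. Conclusion

For dead leaves images in the regime of Corollary 3.4, a near-optimal CAOL cost forces the blurred filters to be close to short sums of parabolically scaled Gabor functions. The same mechanism gives a converse to curvelet approximation for Parseval frames. Two questions remain open: whether exact minimizers use a single location and orientation per filter, and whether the block proximal method of [3] reaches a near-optimal cost on these images.

## Appendix: Notation

Unmarked norms and inner products are those of $L^2$ or $\ell^2$. We use $\hat u(\xi)=\int u(y)e^{-\imath\xi\cdot y}dy$, $\psi_w=w^{-2}\psi(\cdot/w)$, $\check\psi(y)=\psi(-y)$, and $\operatorname{sinc}s=(\sin s)/s$. The orthogonal projection of $L^2(Q)$ onto $V$ is $\Pi$. The notation $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means that both inequalities hold. Constants depend only on the fixed function $\phi$ and on any indicated parameters. We repeatedly use

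$$
\min\{(a+b)^2,\tau^2\}\le2\min\{a^2,\tau^2\}+2\min\{b^2,\tau^2\}. \tag{12}
$$

---

# Supplementary Material

## S.I. Proof of Lemma 4.1

Tile the plane by square cells of side $h$. Let $\bar g$ be obtained from $g$ by averaging on each cell. Then

$$
\|g-\bar g\|^2\le\frac1{2h^2}\int_{[-h,h]^2}\|g-g(\cdot-y)\|^2dy.
$$

By (6) and Plancherel's identity,

$$
\sum_k\|g_{k,t}-g_{k,t}(\cdot-y)\|^2\le R\,|B_t\triangle(B_t+y)|\lesssim R\rho|y|.
$$

Thus $\sum_k\|g_{k,t}-\bar g_{k,t}\|^2\lesssim R\rho h$. Combining this with (12) and $H\le h$ gives

$$
\sum_k\mathbb E_t\int_{\mathcal R_t}\min\{\bar g_{k,t}^2,\tau^2\}\lesssim R\rho h. \tag{S.1}
$$

Call a cell contained in $\mathcal R_t$ *active* if $|\bar g_{k,t}|>\tau$ on it, and *inactive* otherwise. Let $\Omega_{k,t}$ be the closed $w$-neighborhood of the active cells. An active cell contributes $\tau^2h^2$ to the integral in (S.1) and at most $9w^2$ to $|\Omega_{k,t}|$. This proves the first bound in (8).

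Let $I_{k,t}$ be the union of the inactive cells. The preceding estimates give $\sum_k\mathbb E_t\|g_{k,t}1_{I_{k,t}}\|^2\lesssim R\rho h$.

The function $g_{k,t}$ is constant on each of the regions $|x|<t-r$ and $|x|>t+r$. Hence $\psi_w*g_{k,t}(x)=0$ unless $||x|-t|\le2r$. For such $x$, every cell that meets $B(x,w)$ lies in $\mathcal R_t$. If also $x\notin\Omega_{k,t}$, then $\psi_w*g_{k,t}(x)=\psi_w*(g_{k,t}1_{I_{k,t}})(x)$. Young's inequality proves the second bound. ∎

## S.II. Proof of Lemma 4.2

Suppose that the function is nonzero. Then some $y_0\in\partial B$ lies within $L/4$ of the support of $\chi$. The function is supported in $B(y_0,3L/4)$ and depends only on $B\cap B(y_0,L)$.

Use coordinates $(y_1,y_2)$ along the outward normal and the tangent at $y_0$. In $B(y_0,L)$, the disc is given by $y_1\le\Gamma(y_2)$, where $\Gamma(s)=\sqrt{t^2-s^2}-t$. Since $L^2\le tw$ and $L\le t/10$, we have $|\Gamma^{(i)}(s)|\lesssim_i wL^{-i}$ for $|s|\le L$ and $i\ge0$.

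Put $\Psi(\sigma,s)=\int_\sigma^\infty\psi(\sigma',s)\,d\sigma'$ in these coordinates. On the support of $\chi$,

$$
\psi_w*1_B(y)=\int\Psi\Big(\frac{y_1-\Gamma(y_2-ws)}w,\ s\Big)ds.
$$

This vanishes for $|y_1|\ge Cw$, because $\int\psi=0$. By the chain rule, its derivatives up to order $m$ in $(y_1/w,y_2/L)$ are bounded. The same holds for $\chi$, since $w\le L$. ∎

## S.III. Proof of Proposition 4.3

By dilation, assume that $\rho=1$. Write $\delta=w\le1/100$, so that $\ell=\sqrt\delta$. Put $\theta=\eta^{8/41}$.

*1) Decomposition into arcs.* For $t\in[1,2]$, choose $x_t$ measurably from a countable dense set so that it attains at least half of the supremum in (9). Let $b_t=\check\psi_\delta*1_{B(x_t,t)}$. We must bound $\int_1^2\langle z,b_t\rangle^2dt$. The function $b_t$ is bounded and supported in the annulus

$$
\mathcal A_t=\{y:||y-x_t|-t|\le\delta\}.
$$

Take a smooth nonnegative partition of unity $\{\chi_j\}$ at scale $\ell$, subordinate to discs $B(y_j,\ell/4)$ centered on a lattice. By Lemma 4.2, each $\chi_jb_t$ is a $\delta\times\ell$ needle $b_0(\zeta)$ of order four.

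The Fourier transform of $b_0e^{|\zeta|^2/2}$ is $O((1+|\nu|)^{-4})$. Fourier inversion therefore expresses the needle as an integral of elements of $\mathcal G$, with total weight $\lesssim\delta^{3/4}\int(1+|\nu|)^{-3}d\nu$. Consequently,

$$
|\langle z,\chi_jb_t\rangle|\lesssim\delta^{3/4}\eta. \tag{S.2}
$$

Let $C_1$ be a large absolute constant. If $\theta^2<C_1\delta$, then $b_t$ has $O(\delta^{-1/2})=O(1/\theta)$ nonzero arcs, and (S.2) proves (9). Assume from now on that $\theta^2\ge C_1\delta$.

Tile the plane by squares of side $1/2$. Fix one square, and let $\mathcal T$ be the set of $t$ for which $x_t$ lies in it. Steps 2–5 concern only radii in $\mathcal T$.

*2) Two annuli.* For $t<t'$, put $s=t'-t$, $d=|x_t-x_{t'}|\le1$, and $\Delta=|d-s|$. Suppose that $s\ge C_1\delta$ and that the annuli meet. Then $d\ge s-2\delta\ge s/2$. Define

$$
e=(x_t-x_{t'})/d,\qquad P(t,t')=P(t',t)=x_t+te.
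$$

The point $P(t,t')$ is at distance $\Delta$ from $x_{t'}+t'e$.

For $y\in\mathcal A_t\cap\mathcal A_{t'}$, let $\varphi\in[-\pi,\pi]$ be the angle from $e$ to $y-x_t$. The law of cosines gives

$$
2td(1-\cos\varphi)=(d-s)(2t+d+s)+O(\delta).
$$

The first term on the right is at most $2td+d^2\le3td$. Hence $1-\cos\varphi\le7/4$ if $C_1$ is large. On this range, $\varphi^2$ is a Lipschitz function of $1-\cos\varphi$ and is comparable to it.

It follows that $\varphi^2$ lies in an interval of length $O(\delta/d)$ and is $O((\Delta+\delta)/d)$. If $\Delta/\delta$ exceeds a large constant, then $d>s$ and also $\varphi^2\gtrsim\Delta/d$. The admissible angles thus have measure $O(\delta/\sqrt{d(\Delta+\delta)})$. We obtain the standard estimates

$$
|\mathcal A_t\cap\mathcal A_{t'}|\lesssim\frac{\delta^{3/2}}{\sqrt{s\,(1+\Delta/\delta)}},\qquad \mathcal A_t\cap\mathcal A_{t'}\subset B\Big(P(t,t'),\,C\sqrt{\tfrac{\Delta+\delta}s}\Big). \tag{S.3}
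$$

For $s<C_1\delta$, we use $|\mathcal A_t\cap\mathcal A_{t'}|\lesssim\delta\lesssim\delta^{3/2}s^{-1/2}$.

*3) Three annuli.* Say that two radii *touch* if their annuli meet, $s\ge\theta^2$, and $\Delta\le\theta^{-2}\delta$. Let $t_1<t_2<t_3$ touch pairwise, and use the notation of Step 2 with subscripts. We have $d_{13}e_{13}=d_{12}e_{12}+d_{23}e_{23}$ and $s_{13}=s_{12}+s_{23}$. Therefore

$$
d_{12}|e_{12}-e_{13}|^2+d_{23}|e_{23}-e_{13}|^2=2(d_{12}+d_{23}-d_{13})\le6\theta^{-2}\delta.
$$

Since $d_{ij}\ge\theta^2/2$, the three directions are within $O(\theta^{-2}\sqrt\delta)$ of one another. The same is then true of the three contact points $P(t_i,t_j)$.

Choose $\omega=C\theta^{-2}\sqrt\delta\ge\ell$ so large that these three points are within $\omega$ of one another, and that touching annuli intersect only within $\omega$ of their contact point.

*4) Removal of popular arcs.* Call $j$ *popular for $t$* if the support of $\chi_j$ meets $\mathcal A_t$ and

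$$
\big|\{t'\in\mathcal T:\ t'\text{ touches }t,\ |P(t,t')-y_j|\le3\omega\}\big|\ge\theta^3.
$$

A given $t'$ belongs to this set for $O(\omega/\ell)=O(\theta^{-2})$ of the indices whose support meets $\mathcal A_t$. So there are $O(\theta^{-5})$ popular indices.

Let $\tilde b_t$ be the sum of $\chi_jb_t$ over the other indices. Then $|\tilde b_t|\le|b_t|$, and (S.2) gives

$$
|\langle z,b_t-\tilde b_t\rangle|\lesssim\delta^{3/4}\theta^{-5}\eta. \tag{S.4}
$$

*5) The Gram operator.* Let $G$ be the positive semidefinite operator on $L^2(\mathcal T)$ with kernel $\delta^{-3/2}\langle\tilde b_t,\tilde b_{t'}\rangle$. Write $G=G_1+G_2$, where $G_1$ retains the touching pairs. By Step 2, with $s=|t-t'|$,

$$
|G_1|\lesssim s^{-1/2}1_{s\ge\theta^2},\qquad |G_2|\lesssim s^{-1/2}(1_{s<\theta^2}+\theta).
$$

Thus $\|G_1\|_{\rm HS}^2\lesssim\log(2/\theta)$, and Schur's test gives $\|G_2\|\lesssim\theta$. In particular, every eigenvalue of $G_1$ is at least $-C\theta$.

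Suppose that $G_1(t,t')\ne0$. Then some index $j$ that is not popular for $t$ has support meeting $\mathcal A_t\cap\mathcal A_{t'}$. It satisfies $|y_j-P(t,t')|\le2\omega$. By Step 3, every $t''$ that touches both $t$ and $t'$ satisfies $|P(t,t'')-y_j|\le3\omega$. These $t''$ therefore have measure less than $\theta^3$. Since $|G_1|\lesssim1/\theta$,

$$
|\operatorname{tr}G_1^3|\le\iiint|G_1(t,t')G_1(t',t'')G_1(t'',t)|\lesssim\theta^3\theta^{-2}\iint|t-t'|^{-1/2}\lesssim\theta.
$$

The negative eigenvalues contribute at least $-C\theta\|G_1\|_{\rm HS}^2$ to this trace. Hence each positive eigenvalue is $O((\theta\log(2/\theta))^{1/3})$, and $\|G\|\lesssim\theta^{1/4}$.

*6) Summation.* Let $Y$ be the $3$-neighborhood of the fixed square. It contains every $\mathcal A_t$ with $t\in\mathcal T$, so

$$
\int_{\mathcal T}\langle z,\tilde b_t\rangle^2dt\lesssim\delta^{3/2}\theta^{1/4}\|z1_Y\|^2.
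$$

The sets $Y$ have bounded overlap. Summing over the squares and using (S.4), we bound the left side of (9) by $C\delta^{3/4}(\theta^{1/8}+\theta^{-5}\eta)=2C\delta^{3/4}\eta^{1/41}$. ∎

## S.IV. Proof of Proposition 4.4

We have $\widehat{1_{B_t}}(\xi)=2\pi tJ_1(t|\xi|)/|\xi|$. The Bessel function satisfies $J_1(s)^2\lesssim1/s$ for all $s>0$, and $\pi sJ_1(s)^2=1-\sin2s+O(1/s)$ for $s\ge1$. Averaging in $t$ gives

$$
|\widehat{1_{B_t}}(\xi)|^2\lesssim\frac{\rho}{|\xi|^3},\qquad \mathbb E_t|\widehat{1_{B_t}}(\xi)|^2=\frac{6\pi\rho}{|\xi|^3}\big(1+\sigma(\xi)\big), \tag{S.5}
$$

where $|\sigma(\xi)|\lesssim\min\{1,(\rho|\xi|)^{-1}\}$.

Take $\psi=\nabla\phi$, and define

$$
Wu(x,t)=(6\pi\rho w^3)^{-1/2}\,\psi_w*u*1_{B_t}(x)
$$

as an element of $L^2(dx\,dt/\rho)$. Let $\kappa=(-\Delta)^{1/2}\phi$, so that $\hat\kappa=|\xi|\hat\phi$. This function is integrable, because it is smooth and is $O(|y|^{-3})$ at infinity. Put $z_k'=\kappa_w*z_k$. Plancherel's identity and (S.5) give

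$$
\langle Wu_k,Wz_k'\rangle=\frac1{(2\pi)^2}\int\hat v_k\,\overline{\hat z_k}\,(1+\sigma),\qquad\|Wz_k'\|\lesssim\|z_k\|. \tag{S.6}
$$

Let $Z=\sum_k\|z_k\|^2$. The hypothesis gives $\|z_k\|\le\|v_k\|\le1$, so $Z$ is finite. It also gives $Z\le\sum_k\langle v_k,z_k\rangle$. We use (S.6) to split this sum into three terms.

*1) The term containing $\sigma$.* By (6),

$$
\sum_k\|\sigma\hat v_k\|^2\lesssim R\int\frac{\hat\phi(w\xi)^6}{\rho|\xi|}d\xi\lesssim n_w\frac w\rho.
$$

This term is therefore $O(\sqrt{Zn_ww/\rho})$.

*2) The integral outside $\Omega_{k,t}$.* Lemma 4.1 gives $\sum_k\|1_{\Omega_{k,t}^c}Wu_k\|^2\lesssim n_wh/w$. This term is $O(\sqrt{Zn_wh/w})$.

*3) The integral over $\Omega_{k,t}$.* Let $a_k=\sup_t\|Wu_k(\cdot,t)\|^2$. By (S.5) and (6),

$$
\sum_ka_k\lesssim R\int\frac{\hat\phi(w\xi)^2}{|w\xi|}d\xi\lesssim n_w.
$$

Since $\kappa\in L^1$, Proposition 4.3 applied to each component of $\psi$ gives

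$$
\mathbb E_t\sup_x|Wz_k'|^2\lesssim\mathbb E_t\sup_x|Wz_k|^2\lesssim\frac{\ell\,\eta^{2/41}}{\rho w^2}.
$$

Apply the Cauchy–Schwarz inequality in $x$, then in $t$, and then in $k$. By (8), the third term is at most

$$
C\eta^{1/41}\Big(\frac\ell{\rho w^2}\Big)^{1/2}\sum_k\big(a_k\mathbb E_t|\Omega_{k,t}|\big)^{1/2}\lesssim n_w\,\eta^{1/41}\Big(\frac{w^2\ell}{h\tau^2}\Big)^{1/2}.
$$

The first two terms sum to at most $Z/2+Cn_w(h/w+w/\rho)$. Subtracting $Z/2$ proves (11). ∎

## S.V. Proof of Theorem 4.5

Put $h=Aw_*$ and $\eta=\beta^{-93}$. Let $z_k$ be the projection of $v_k$ onto the closed convex set $\{z:\|z\|_{\mathcal G}\le\eta\}$, and let $y_k=v_k-z_k$. For every $z$ in that set,

$$
\langle y_k,z\rangle\le\langle y_k,z_k\rangle\le\|v_k\|^2.
$$

Taking $z=0$ gives $\|z_k\|^2\le\langle v_k,z_k\rangle$. Since $\mathcal G$ is symmetric, the bipolar theorem gives

$$
y_k\in\eta^{-1}\|v_k\|^2\,\overline{\operatorname{conv}}\,\mathcal G. \tag{S.7}
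$$

By (2), $w^2\ell/(h\tau^2)\le\beta^{5/2}$. The right side of (11) is thus at most $A/\beta+w/\rho+1/\beta$. If the constant in (4) is large, then (10) and (11) yield

$$
\sum_k\|z_k\|^2\le\frac{\epsilon^2}4\sum_k\|v_k\|^2.
$$

Let $\mathcal K$ consist of the indices with $v_k\ne0$ and $\|z_k\|^2\le\epsilon\|v_k\|^2/4$. Property 1 of Definition 3.1 follows.

Let $k\in\mathcal K$. Then $\|v_k\|/2\le\|y_k\|\le\|v_k\|^2/\eta$, so $\|v_k\|\ge\eta/2$. Take $N=\lceil36/(\epsilon\eta^2)\rceil\le\beta^{187}$.

We now use Maurey's sampling argument [23]. Approximate an element of $\overline{\operatorname{conv}}\,\mathcal G$ within $N^{-1/2}$ by a finite convex combination, and draw $N$ independent terms from that combination. Their average has variance at most $1/N$, so some such average is within $2N^{-1/2}$ of the element. Deleting the terms with $|\nu|>N$ changes the average by at most $1/N$.

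By (S.7), this approximates $y_k$ with error at most $3\|v_k\|/(\eta\sqrt N)\le\sqrt\epsilon\,\|v_k\|/2$. The absolute values of the coefficients sum to at most $1/\eta\le N$. Adding the error $\|z_k\|\le\sqrt\epsilon\,\|v_k\|/2$ proves property 2. ∎

## S.VI. Proof of Lemma 5.1

The leaves that meet $Z$, ordered by depth, are independent and identically distributed. The law of $(x,t)$ is $dx\,\mu(dt)/(\pi m_L)$ on $\{|x-y_0|\le t+L\}$, where $m_L=\int(t+L)^2d\mu\asymp\mu_2$.

Such a leaf contains $Z$ exactly when $|x-y_0|\le t-L$. It fails to do so with probability $P_L=4L\mu_1/m_L\le4\lambda L\le2/5$. Hence $\mathbb P(J\ge j)=P_L^j$, which gives both moment bounds.

On the event $J=1$, only the first two leaves are visible in $Z$. The first has law $(1-P_L)\,dx\,\mu(dt)/(\pi m_L)$ on $\{||x-y_0|-t|<L\}$. The density of $\mu$ is at least $1/(4\rho)$ on $[\rho,2\rho]$, and $\mu_1\le8\rho/3$. The density in question is therefore $\gtrsim1/(\rho\mu_2)\gtrsim\lambda/\rho^2$. ∎

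## S.VII. Proof of Proposition 5.2

Apply Lemma 5.1 with $Z=B(0,5r)$.

*1) The bound $\tau^2/r\lesssim\mathcal E$.* With probability $\gtrsim\lambda r$, we have $J=1$ and the boundary of the first leaf passes within $r/10$ of the origin. Fix such a leaf. Each side of its boundary contains $\gtrsim R$ whole pixels of $Q$.

The coefficient vector $c(a,a')=(\langle u_k,f\rangle)_{k\ge1}$ is linear in the gray levels. By Parseval's identity, $\|c(a,a')\|\gtrsim r|(a,a')|$ for all real $a,a'$. Its range is therefore a plane $X\subset\mathbb R^K$.

If $\mathcal C(f)<3\tau^2/2$, then $c$ lies within $2\tau$ of a coordinate axis. If also $\|c\|\ge4\tau$, then the unit vector of that axis has a projection onto $X$ of squared norm at least $3/4$. These squared norms sum to two over all axes, so at most two axes qualify. Thus $(a,a')$ lies within $O(\tau/r)$ of the origin or of one of two fixed lines.

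For $C_0$ large, this has probability at most $1/2$. Otherwise $\mathcal C-\mathcal C_0\ge\tau^2/2$. Since $\mathcal C\ge\mathcal C_0$ always, (1) gives $\mathcal E\gtrsim\tau^2/r$.

*2) The bound $H\lesssim\mathcal E$.* By Step 1,

$$
\mathbb E[\mathcal C(f)1_{J=1}]\le2R\lambda\mathcal E+\tau^2\,\mathbb P(J=1)\lesssim R\lambda\mathcal E.
$$

For a fixed disc $B$, put $f_i=a'+(a_i-a')1_B$, where $a_1,a_2,a'$ are independent and uniform. By (12),

$$
(a_1-a_2)^2\,\mathcal C(1_B)\le\mathcal C(f_1-f_2)\le2\mathcal C(f_1)+2\mathcal C(f_2).
$$

Taking expectations gives $\mathcal C(1_B)\le24\,\mathbb E\,\mathcal C(f_1)$. The density bound in Lemma 5.1 now yields

$$
R\lambda H=\frac\lambda{\rho^2}\int_\rho^{2\rho}\!\!\int_{\mathcal R_t}\mathcal C(1_{B(x,t)})\,dx\,dt\lesssim\mathbb E[\mathcal C(f)1_{J=1}]\lesssim R\lambda\mathcal E.\qquad∎
$$

## S.VIII. Proof of Lemma 5.3

By dilation, assume that $L=1$. Choose smooth real windows $U_{j,l}$, for $j\ge0$ and $1\le l\le2^j$, such that $\sum U_{j,l}^2=1$. Each is the product of a dyadic radial window and an angular window about one of $2^j$ equally spaced directions $e=e_{j,l}$.

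On the support of $U_{j,l}$ we have $|\xi|\le2^{j+1}$ and $|\xi\cdot e^\perp|\le C$, and also $|\xi|\ge2^{j-1}$ if $j\ge1$. The derivatives of $U_{j,l}$ in the coordinates $\xi'=(2^{-j}\xi\cdot e,\ \xi\cdot e^\perp)$ are uniformly bounded.

If $|e_1|\ge|e_2|$, put $(n_1,n_2)=(C'2^j,C')$ for a large integer $C'$. Otherwise exchange $n_1$ and $n_2$. Let $\Lambda=n_1^{-1}\mathbb Z\times n_2^{-1}\mathbb Z$. This choice has two consequences:

- Distinct points of the support of $U_{j,l}$ are distinct modulo $2\pi(n_1\mathbb Z\times n_2\mathbb Z)$.
- Every $2^{-j}\times1$ rectangle with short side along $e$ contains $O(1)$ points of $\Lambda$.

Define $b_{j,l}$ by $\hat b_{j,l}=U_{j,l}\hat b$. The coefficients are the real and imaginary parts of

$$
(n_1n_2)^{-1/2}\sum_{y'\in\mathbb Z^2}b_{j,l}(y+y'),\qquad y\in\Lambda/\mathbb Z^2.
$$

By Poisson summation and the discrete Parseval identity, their energy is $\sum_{\xi\in2\pi\mathbb Z^2}U_{j,l}^2|\hat b|^2$. Since $b$ is supported inside a unit square, the isometry, the coordinate count, and property 1 follow.

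For property 2, let $m_0=\lceil3/p\rceil$, and let the needle have center $y_0$ and normal $e_0$. Then

$$
\hat b(\xi)=we^{-\imath\xi\cdot y_0}\hat b_0(\xi''),\qquad\xi''=(w\,\xi\cdot e_0,\ \xi\cdot e_0^\perp).
$$

Every derivative of $\hat b_0$ is $O((1+|\xi''|)^{-2m_0})$. Put $X=1+2^jw+2^j|e\cdot e_0^\perp|$. On the support of $U_{j,l}$ we have $1+|\xi''|\gtrsim X$. The linear map $\xi'\mapsto\xi''$ has norm $O(X)$. Integrating by parts $m_0$ times in $\xi'$ gives

$$
|b_{j,l}(y_0+y)|\lesssim2^jw\,X^{-m_0}\big(1+2^j|y\cdot e|+|y\cdot e^\perp|\big)^{-m_0}.
$$

Because $p\le1$ and $m_0p\ge3$, the $p$th powers of the coefficients of this window sum to $O((2^{j/2}w)^pX^{-3})$. Summing over $l$ and then over $j$ gives

$$
\sum|c|^p\lesssim\sum_{j\ge0}\frac{(2^{j/2}w)^p}{(1+2^jw)^2}\lesssim w^{p/2}.\qquad∎
$$

## S.IX. Proof of Proposition 5.4

Constants in this section may depend on $p$. Put $m=2\lceil3/p\rceil$ and $n=m+2$. Let $h=C_pw_*$, where $C_p\ge1$ is chosen in Step 3. Write $f^\circ$ for $f|_Q$ minus its mean.

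*1) Frequency bands.* For $\mathbf s\in\{0,\dots,n\}^2$, define

$$
\hat\psi^{\mathbf s}(\xi)=\prod_{i=1}^2\binom n{s_i}^{1/2}\Big(\imath\sin\frac{\xi_i}2\Big)^{s_i}\Big(\cos\frac{\xi_i}2\Big)^{n-s_i}\operatorname{sinc}^n\frac{\xi_i}2.
$$

These functions are real, of class $C^m$, and supported in $B(0,2n)$. They have integral zero for $\mathbf s\ne0$. Moreover, $\hat\psi^0(\xi)=\prod_i\operatorname{sinc}^n\xi_i$ and $\sum_{\mathbf s}|\hat\psi^{\mathbf s}(\xi)|^2=|\hat\psi^0(\xi/2)|^2$.

Extend $f|_Q$ by reflection in the sides of $Q$ to a function $\tilde f$ on the torus $\mathbb T$ of side $2r$. The multiplier $\hat\psi^0(r\xi)$ vanishes at every nonzero frequency of $\mathbb T$. Telescoping gives

$$
\|f^\circ\|^2=\frac14\sum_{w=r,r/2,\dots}\ \sum_{\mathbf s\ne0}\|\psi_w^{\mathbf s}*\tilde f\|_{L^2(\mathbb T)}^2. \tag{S.8}
$$

By Lemma 5.1, $\psi_w^{\mathbf s}*\tilde f$ is nonzero at a given point with probability $O(\lambda w)$. The scales $w<h$ therefore have expected total energy $O(R\lambda h)$. We discard them.

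*2) Localization.* For $w\ge h$, put $\bar L_w=\ell_*(w/w_*)^{1/4}\le\sqrt{\rho w}$. Let $\operatorname{dist}(y)$ be the distance to the reflection lines, and define

$$
L_w(y)=\max\{w,\min\{\bar L_w,\operatorname{dist}(y)\}\}.
$$

This function is $1$-Lipschitz, with values in $[w,r]$. Take a maximal family of disjoint discs $B(y_i,L_i/32)$, where $L_i=L_w(y_i)$. The concentric discs of radius $L_i/8$ cover $\mathbb T$. Those of radius $L_i/4$ have bounded overlap, and overlapping ones have comparable radii.

Normalizing bump functions gives cutoffs $\chi_i$ supported in $B(y_i,L_i/4)$, with $\sum_i\chi_i^2=1$ and $|\nabla^j\chi_i|\lesssim L_i^{-j}$. Note that $\sum_iL_i^2\lesssim R$.

Consider a *piece* $b=\frac12\chi_i(\psi_w^{\mathbf s}*\tilde f)$, and write $L=L_i$. It depends only on $f$ in a disc of radius at most $\min\{CL,r\}$. Let $J$ be the count of Lemma 5.1 for that disc. If $J=0$, then $b=0$. In all cases, $|\nabla^jb|\lesssim w^{-j}$ for $j\le m$.

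If $L\le8nw$, these bounds already make $b$ a $w\times L$ needle of order $m$. If $L>8nw$, then $L\le\min\{\bar L_w,\operatorname{dist}(y_i)\}$, so $b$ involves only one reflected copy of $f$. In that case $b$ is supported within $2nw$ of $J$ circles, and it is a needle when $J=1$, by Lemma 4.2. In both cases,

$$
\|b\|^2+w^4\|\nabla^2b\|^2\lesssim JLw. \tag{S.9}
$$

*3) A contraction with few coordinates.* Apply Lemma 5.3 to each piece, and keep the levels with $2^j\le L/\sqrt{wh}$. Level zero is always kept. Let $Tf$ be the vector of all kept coefficients. By (S.8), $T$ is a linear contraction on $L^2(Q)$ that annihilates constants.

The number of its coordinates is $\lesssim\sum_{w\ge h}\sum_iL_i^2/(wh)\lesssim R/h^2$. Choose $C_p$ so that this number is at most $R-1$.

By (S.9), the discarded levels of a piece have energy $O((h/w)^2JLw)$. Using $\mathbb EJ\lesssim\lambda L$ and summing over pieces gives

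$$
\mathbb E\big[\|f^\circ\|^2-\|Tf\|^2\big]\lesssim R\lambda h. \tag{S.10}
$$

*4) Cost of the coefficients.* First consider the pieces with $L\le8nw$ or $J\le1$, which are needles. Use $\min\{c^2,\tau^2\}\le\tau^{2-p}|c|^p$, Lemma 5.3, and $\mathbb P(J\ge1)\lesssim\lambda L$. The expected total cost of these pieces is

$$
\lesssim\lambda\tau^2\sum_w\sum_iL_i\Big(\frac{wL_i}{\tau^2}\Big)^{p/2}\lesssim\lambda\tau^2\sum_w\Big(\frac w{\tau^2}\Big)^{p/2}\int_{\mathbb T}L_w^{p/2-1}.
$$

The integral is $O(R\bar L_w^{p/2-1}+r^{1+p/2})$. Since $5p/8<1/4$, the cost is

$$
\lesssim R\lambda w_*\sum_{w\ge h}\Big(\frac w{w_*}\Big)^{5p/8-1/4}+\lambda\tau^2r\Big(\frac r\tau\Big)^p\lesssim R\lambda\Big[w_*+\frac{\tau^2}r\Big(\frac r\tau\Big)^p\Big]. \tag{S.11}
$$

The other pieces have $J\ge2$ and $L\le\bar L_w$. By Lemma 5.3, (S.9), and the Cauchy–Schwarz inequality at each level,

$$
\sum|c|\lesssim\sqrt{JLw}\sum_j2^j\min\Big\{1,\Big(\frac L{2^jw}\Big)^2\Big\}\lesssim\sqrt J\,L^{3/2}w^{-1/2}.
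$$

Now use $\min\{c^2,\tau^2\}\le\tau|c|$ and Lemma 5.1. The expected total cost of these pieces is

$$
\lesssim R\lambda^2\tau\sum_{w\ge h}\bar L_w^{3/2}w^{-1/2}=R\lambda^2\ell_*^2\sum_{w\ge h}\Big(\frac w{w_*}\Big)^{-1/8}\lesssim R\lambda w_*, \tag{S.12}
$$

because $\lambda\ell_*^2=\lambda\rho w_*\le w_*$.

*5) Orthogonalization.* Pad $T$ with zeros so that it takes values in $\mathbb R^{R-1}$. Let $V^\circ$ be the zero-mean subspace of $V$. Take a polar decomposition $T|_{V^\circ}=US$, where $U:V^\circ\to\mathbb R^{R-1}$ is orthogonal and $0\preceq S\preceq I$.

Put $g=\Pi f^\circ$. Since $(I-S)^2\preceq I-S^2$,

$$
\|Ug-Tg\|^2\le\|g\|^2-\|Tg\|^2\le2\big(\|f^\circ\|^2-\|Tf\|^2\big)+2\|f^\circ-g\|^2.
$$

The second inequality holds because the quadratic form $\|\cdot\|^2-\|T\cdot\|^2$ lies between zero and $\|\cdot\|^2$. Lemma 5.1, applied around each pixel, gives $\mathbb E\|f^\circ-g\|^2\lesssim R\lambda$. Together with (S.10), this shows that $\mathbb E\|Ug-Tf\|^2\lesssim R\lambda w_*$.

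Take the basis that consists of $u_0$ and the rows of $U$. For this basis, $\mathcal C-\mathcal C_0=\sum_k\min\{(Ug)_k^2,\tau^2\}$. The result follows from (12), (S.11), and (S.12). ∎

## S.X. Proofs of the Results in Section III

*Theorem 3.2.* Proposition 5.2 gives $H\lesssim Aw_*$. Condition (6) holds because $\beta w_*\ge1$. Apply Theorem 4.5, after enlarging the constant in (4). ∎

*Theorem 3.3.* The upper bound is Proposition 5.4, with zero filters added if $K>R$. For the lower bound, Proposition 5.2 shows that it suffices to prove $H\gtrsim w_*$.

Let $\epsilon_0$ be a small absolute constant, and take $C_0\ge\epsilon_0^{-2}$. Put $w=\epsilon_0^2w_*\ge1$ and $h=\epsilon_0w$. Then $w^2\ell/(h\tau^2)=\epsilon_0^2$ and $w/\rho\le\epsilon_0^2$.

If $H\le h$, apply Proposition 4.4 with $z_k=v_k$ and $\eta=1$. By (10), this gives $1\lesssim\epsilon_0$, which is false for small $\epsilon_0$. Hence $H>\epsilon_0^3w_*$. ∎

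*Corollary 3.4.* By Theorem 3.3, minimizers have $\mathcal E\lesssim_pw_*$. Since $w_*\le\tau$, we can choose $\beta$ and then $C'$ so that (4) holds.

For the empirical statement, put $\eta=\lambda w_*$. The average cost over the windows of one image lies in $[0,1/2]$ and has mean $F(D)$. On the feasible set, it is $r$-Lipschitz in the Frobenius norm. That set lies in the unit sphere of $\mathbb R^{RK}$, so it has an $\eta/r$-net of size at most $(3r/\eta)^{RK}$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the empirical cost is within $3\eta$ of $F$ on the whole feasible set. Every empirical minimizer then has $\mathcal E\le\min\mathcal E+6w_*$, and Theorem 3.2 applies. ∎

*Theorem 3.5.* Take $\tau^2=10M^{-3}$, so that $w_*=M^{-2}$. Every disc in the hypothesis satisfies $\mathcal C(1_B)\le M\tau^2+AM^{-2}\le11Aw_*$. Since $|\mathcal R_t|=20\pi t$, we obtain $H\lesssim Aw_*$. Apply Theorem 4.5. ∎

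*Proposition 3.6.* Put $h=\max\{H,1\}$. By Proposition 5.2 and Theorem 3.3, $h\lesssim\mathcal E$. Let $w=C_2h$ for a large absolute constant $C_2$. If $w>r/C_2$, then $h\gtrsim r\ge\tau$ and the result follows. Assume that $w\le r/C_2$.

Take $\psi=\psi_1\otimes\psi_1$, where $\psi_1$ is a fixed nonzero smooth function of integral zero, supported in $[-1/2,1/2]$. Its Fourier transform is analytic, so it does not vanish identically on any annulus. Using (6) and (S.5) on $1/(2w)\le|\xi|\le1/w$ gives

$$
\sum_k\mathbb E_t\|\psi_w*g_{k,t}\|^2\gtrsim R\rho w.
$$

For large $C_2$, Lemma 4.1 places at least half of this energy on the sets $\Omega_{k,t}$.

View $\check\psi_w*1_{B(x,t)}$ as an integral kernel in the variables $(y_1,y_2)$. Every horizontal or vertical section of a disc is an interval, and $\psi_1$ has integral zero. Hence every row and column of this kernel has $L^1$ norm $O(w)$. By Schur's test, its operator norm is $O(w)$.

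The kernel $u_k$ has rank at most $q$ and Hilbert–Schmidt norm at most one, so its nuclear norm is at most $\sqrt q$. Therefore $|\psi_w*g_{k,t}|\lesssim w\sqrt q$ everywhere. By (8),

$$
R\rho w\lesssim qw^2\cdot\frac{R\rho w^2}{h\tau^2},
$$

which gives $h\gtrsim\tau/\sqrt q$. ∎
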